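\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Lim}{Lim}
\begin{document}
\begin{frontmatter}
\title{Path properties implied by moment bounds, with applications to Kolmogorov's criterion and to invariances of random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which path properties of a random field follow from moment bounds on linear combinations of its values, such as Kolmogorov's condition or sub-Gaussian increments. Under any system of superlinear moment bounds, a Borel linear property holds almost surely if and only if it holds for every function along which a fixed sequence of Garsia--Rodemich--Rumsey energies has a finite lower limit. No topology is assumed on the property. The result fails for first moments. For increment bounds on a compact metric space, a single energy always suffices if and only if the space is purely $1$-unrectifiable. As applications, we describe all translation-invariant linear consequences of Kolmogorov's criterion, and we extend the kernel test for pathwise invariance to Borel linear operators acting on non-Gaussian fields.
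\end{abstract}
\end{frontmatter}

\section{Introduction}

The distribution of a random field is seldom known in full. In spatial statistics one fits a covariance kernel or a variogram, and in stochastic analysis one proves bounds on moments of increments. Conclusions about paths must then hold for every distribution compatible with this information. Ginsbourger, Roustant and Durrande \cite{grd} showed that invariance under a combination of composition operators is such a conclusion: it can be read off the covariance, without Gaussianity. Bounds on increments express an \textit{approximate} invariance of the same type, and Kolmogorov's continuity theorem is their best known consequence. The present article asks for the complete list of consequences.

\medskip

A standard way of obtaining them is due to Garsia, Rodemich and Rumsey \cite{grr}. One averages the quantities whose moments are bounded, notes that the resulting energy is almost surely finite, and proves a deterministic statement about functions of finite energy. Versions for general metric spaces are given in \cite{kr,bed}, and regularity criteria for second-order fields in \cite{hk,kent,sch}.

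Converse statements are known for properties defined by a norm. The closest to ours is due to Talagrand \cite[Section 2]{tal}, building on work of Assouad: increment bounds imply boundedness of the paths exactly when Lipschitz functions satisfy an inequality of the above type for a finitely additive measure on pairs of points. For power moments and Banach spaces of paths, the theory of radonifying operators \cite{schwartz} plays a similar role. Paths in reproducing kernel spaces are studied in \cite{lb}, and for Gaussian fields in \cite{ste,ks}. On the side of invariances, the results of \cite{grd} have been carried over to distributional differential equations \cite{hnr} and to closed operators \cite{ms}.

However, many linear properties come with no norm. Examples are differentiability almost everywhere, regularity on some dense open set, almost everywhere convergence of a predictor, and invariance under an operator that is merely measurable. For these it is not even clear that an almost sure statement, valid for each field separately, must have a quantitative version.

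\medskip

We show that the method of Garsia, Rodemich and Rumsey, combined with Fatou's lemma, proves everything that is true, and we determine when Fatou's lemma is needed. For an arbitrary Borel property it may have to be iterated (Proposition~\ref{prop:all}). Our main result, Theorem~\ref{th:main}, is that one application suffices for every Borel linear property and every system of superlinear moment bounds. The property then contains a Banach space in whose norm all the fields considered have uniformly bounded expectation. Superlinearity is exactly the right hypothesis (Proposition~\ref{prop:first}). For increment bounds on a compact metric space, Fatou's lemma can be dispensed with if and only if the space is purely $1$-unrectifiable (Theorem~\ref{th:metric}). This covers Kolmogorov's condition with any H\"older exponent less than one.

\medskip

Section~\ref{sec:general} treats general moment bounds, and Section~\ref{sec:incr} bounds on increments. Section~\ref{sec:appl} contains the applications to Kolmogorov's criterion, kriging and invariances. Section~\ref{sec:concl} lists what remains open.

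\section{Path properties under general moment bounds}
\label{sec:general}

\subsection{Motivations and setting}

Let $D$ be a countable set, and give $\R^D$ the product topology. A \textit{form} is a finite linear combination of the evaluations $\delta_x:f\mapsto f(x)$. Throughout, $L$ is a countable set of forms whose linear span contains every $\delta_x$, and $\varphi:\R\to[0,\infty)$ is a \textit{Young function}: it is even, convex, and vanishes exactly at $0$. We call $\varphi$ \textit{superlinear} if $\varphi(t)/t\to\infty$ as $t\to\infty$. Convexity gives
\begin{equation}
\label{eq:young}
|t|\le 1+\varphi(t)/\varphi(1),\qquad \varphi(ct)\le c\,\varphi(t)\quad(0\le c\le 1).
\end{equation}

\begin{definition}
A random field $(Z_x)_{x\in D}$, or its law, is \textit{admissible} if
\begin{equation}
\label{eq:adm}
\EE\,\varphi(\ell(Z))\le 1\qquad(\ell\in L).
\end{equation}
A Borel set $E\subset\R^D$ is \textit{implied by} \eqref{eq:adm} if $\mathbb{P}(Z\in E)=1$ for every admissible $Z$. A \textit{linear property} is a Borel linear subspace of $\R^D$.
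\end{definition}

\begin{example}[Approximate invariances]
Let $T(f)=\sum_i\alpha_i\,f\circ v_i$ be a combination of composition operators, as in \cite{grd}. Putting the forms $f\mapsto (T(f)(x)-f(x))/\varepsilon(x)$ in $L$ expresses invariance up to a tolerance $\varepsilon(x)$. An exact constraint $\ell(Z)=0$ is obtained by putting all integer multiples of $\ell$ in $L$.
\end{example}

\begin{example}[Covariance kernels]
Given a kernel $k$, take $\varphi(t)=t^2$ and let $L$ consist of the forms with rational coefficients and variance at most $1$ under $k$. Then $Z$ is admissible if and only if $k-k_Z$ is positive semi-definite, where $k_Z(x,y)=\EE Z_xZ_y$. Choosing $Z$, $-Z$, or a centred Gaussian field with kernel $2k-k_Z$, with probabilities $\frac14,\frac14,\frac12$, gives a centred field with kernel $k$. So the implied properties are those shared by all centred fields with kernel $k$.
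\end{example}

\subsection{Energies and their lower limits}

\begin{definition}
The \textit{energy} associated with a probability $\nu$ on $L$ is
\[
Q_\nu(f)=\sum_{\ell\in L}\nu(\ell)\,\varphi(\ell(f))\in[0,\infty]\qquad(f\in\R^D).
\]
\end{definition}

Clearly $\EE Q_\nu(Z)\le1$ for admissible $Z$. We fix once and for all a probability $\nu_0$ that charges every point of $L$. The sublevel sets of $Q_{\nu_0}$ are closed and bounded in each coordinate, hence compact. It follows that the admissible laws form a weakly compact set.

We shall use the Hahn--Banach theorem in the following form.
\begin{itemize}
\item[(S)] If $K$ is compact and a non-empty convex set $\mathcal C\subset C(K)$ contains no function with maximum less than $\delta$, then some Radon probability $\mu$ on $K$ satisfies $\int h\dd\mu\ge\delta$ for all $h\in\mathcal C$.
\end{itemize}
Indeed, a functional separating $\mathcal C$ from the open convex set $\{\max h<\delta\}$ is necessarily positive, and can be normalized.

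\begin{lemma}
\label{lem:minimax}
Let $g\ge0$ be bounded and continuous on $\R^D$, with $\EE g(Z)\le1$ for all admissible $Z$. Then $g\le 2+2Q_\nu$ for some probability $\nu$ on $L$.
\end{lemma}

\begin{proof}
If $\mu$ is a law with $s=\sup_\ell\int\varphi\circ\ell\dd\mu<\infty$, then its mixture with the point mass at the zero function, with weights $1/(1+s)$ and $s/(1+s)$, is admissible. Hence $\int g\dd\mu\le1+s$.

Let $K=\{Q_{\nu_0}\le\sup g\}$. Suppose that no finitely supported probability $\nu'$ satisfies $g-Q_{\nu'}<2$ on $K$. Then (S) gives a law $\mu$ with $\int g\dd\mu\ge2+\int\varphi\circ\ell\dd\mu$ for all $\ell$, a contradiction. So such a $\nu'$ exists. Since $g\le Q_{\nu_0}$ outside $K$, we may take $\nu=(\nu'+\nu_0)/2$.
\end{proof}

Let $\mathcal K$ be the smallest family of functions $\R^D\to[0,\infty]$ that contains the energies and is stable under countable convex combinations and lower limits of sequences. Fatou's lemma gives $\EE g(Z)\le 1$ for $g\in\mathcal K$ and $Z$ admissible. The next result follows from Choquet's capacitability argument, which is used in a similar way in \cite{kel,ads}. Lower limits of test functions appear in \cite{martio}.

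\begin{proposition}
\label{prop:all}
A Borel set $E$ is implied by \eqref{eq:adm} if and only if it contains $\{g<\infty\}$ for some $g\in\mathcal K$.
\end{proposition}

\begin{proof}
Only necessity needs a proof. For $A\subset\R^D$ put
\[
c(A)=\inf\{t>0:\ t(1+g)\ge1\text{ on }A\text{ for some }g\in\mathcal K\}.
\]
Stability under lower limits shows that $c(A_n)\uparrow c(A)$ when $A_n\uparrow A$. Let $A$ be the complement of $E$. It suffices to show that $c(A)=0$: there are then $g_n\in\mathcal K$ with $g_n\ge4^n$ on $A$, and we take $g=\sum_{n\ge1}2^{-n}g_n$.

Suppose $c(A)>\delta>0$, and write $A=\pi(\N^\N)$ with $\pi$ continuous. Choose integers $k_1,k_2,\dots$ successively so that $c(\pi(N_j))>\delta$, where $N_j=\{s:s_i\le k_i\text{ for }i\le j\}$. The set $K=\pi(\bigcap_jN_j)\subset A$ is compact. By a diagonal extraction, every open set $U\supset K$ contains some $\pi(N_j)$, so that $c(U)>\delta$.

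On the other hand, $K$ is null for all admissible laws. Apply Dini's theorem on the compact set of these laws to the integrals of $h_n=(1-n\operatorname{dist}(\cdot,K))_+$. It gives $n$ such that $\EE h_n(Z)\le\delta/4$ for all admissible $Z$. By Lemma~\ref{lem:minimax}, $4h_n/\delta\le2+2Q_\nu$ for some $\nu$. Thus $c(\{h_n>1/2\})\le\delta$, a contradiction.
\end{proof}

This description is transfinite and provides no norm. To improve on it for linear properties we need a different tool.

\subsection{A detour through an infinite game}

For $f\in\R^D$ write $\hat f=(\ell(f))_{\ell\in L}$, and let
\[
B=\{b\in\R^D:\ \hat b\text{ is bounded}\}.
\]
A \textit{mean} is a positive linear functional $m$ on the bounded functions on $L$, with $m(1)=1$. Equivalently, it is a Radon probability on the Stone--\v Cech compactification $\beta L$. For $b\in B$ we set $Q_m(b)=m(\varphi(\hat b))$. A sequence $(f_n)$ in $B$ is \textit{$Q_m$-Cauchy} if $Q_m(f_n-f_{n'})\to0$ as $n,n'\to\infty$.

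\begin{proposition}
\label{prop:game}
Let $E$ be a linear property implied by \eqref{eq:adm}, and let $B_0\subset B$ be a countable vector space over $\mathbb Q$. There is a mean $m$, charging every point of $L$, such that $E$ contains the pointwise limit of every $Q_m$-Cauchy sequence of $B_0$.
\end{proposition}

The proof uses Martin's theorem \cite{martin}, \cite[Theorem 20.5]{kec}. It states that in an infinite game of perfect information, with an arbitrary set of moves, one player has a winning strategy whenever the winning set is Borel for the product of the discrete topologies. Playing a strategy against itself, as in Step 2, is a familiar device related to Pettis' theorem \cite[Theorem 9.9]{kec}. Solecki's representation of analytic P-ideals by submeasures \cite{sol} is an earlier instance of definability producing a quantitative structure.

\begin{proof}
A \textit{test} is a pair $(m,\varepsilon)$ made of a mean and a positive rational. A vector $b$ \textit{passes} it if $Q_m(b)<\varepsilon$. In round $j=0,1,\dots$, Player I announces a vector $u_j\in B_0$ and a test $\tau_j$. Player II then announces a vector $v_j\in B_0$ and a test $\tau_j'$. The rules are
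\[
v_j\text{ passes }\tau_j,\qquad Q_{\nu_0}(v_j)\le2^{-j},\qquad u_{j+1}/2\text{ passes }\tau'_j.
\]
The vector $u_0$ is unconstrained, and the zero vector is always legal. Player II wins if $\sum_j(u_j+v_j)$ converges pointwise to an element of $E$. This condition is Borel, so one of the players has a winning strategy.

\medskip\noindent
\textit{Step 1: Player I has no winning strategy.} For all $A,\eta>0$ there is $C$ such that
\begin{equation}
\label{eq:elem}
\varphi(a+t/2)\le\varphi(a)+\eta+C\varphi(t),\qquad |t|\le\eta+C\varphi(t)
\end{equation}
for $|a|\le A$ and $t\in\R$. For $|t|$ below some $t_0>0$ this follows from uniform continuity. For $|t|\ge t_0$, use $\varphi(t)\ge\varphi(t_0)|t|/t_0$ and $2\varphi(a+t/2)\le\varphi(2A)+\varphi(t)$.

Suppose that Player I follows a winning strategy. We let Player II answer with $v_j=0$ and with a random test taking finitely many values. Put $s_j=u_0+\dots+u_j$. Only finitely many positions can occur after Player I's move in round $j$, so $|\ell(s_j)|/4$ is bounded by a constant $A$. Let $C$ correspond to $A$ and $\eta=2^{-j}$, and take a rational $\delta>0$ with $C\delta\le2^{-j}$.

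Fix one of these positions, and let $u(\tau')$ be the vector with which the strategy replies to $(0,\tau')$. For every mean $m$, the test $\tau'=(m,\delta)$ gives $Q_m(u(\tau')/2)<\delta$. Apply (S) on $\beta L$ to the convex hull of the functions $\ell\mapsto\varphi(\ell(u(\tau'))/2)$. It follows that there is a finitely supported distribution of $\tau'$ for which
\[
\sup_{\ell\in L}\EE\,\varphi\big(\ell(u(\tau'))/2\big)<\delta.
\]
Player II draws $\tau_j'$ from this distribution. By \eqref{eq:elem}, for all $\ell\in L$,
\[
\EE\varphi(\ell(s_{j+1})/4)\le\EE\varphi(\ell(s_j)/4)+2^{1-j},\qquad \EE|\ell(u_{j+1})|\le2^{2-j}.
\]
Hence $s_j$ converges almost surely in $\R^D$ to a field $Y$, and Fatou's lemma gives $\sup_\ell\EE\varphi(\ell(Y)/4)<\infty$. By \eqref{eq:young}, $cY$ is admissible for some $c>0$, so $Y\in E$ almost surely. This is impossible, since Player I wins every play.

\medskip\noindent
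\textit{Step 2: using a winning strategy of Player II.} Fix such a strategy. Let $\mathcal T$ be the smallest set of tests that contains $(\nu_0,1)$, and contains every test announced by the strategy when Player I has used only tests from $\mathcal T$. It is countable because $B_0$ is. Let $m$ be a convex combination, with positive weights, of all the means occurring in $\mathcal T$. It charges every point of $L$.

Let $(f_n)$ be $Q_m$-Cauchy in $B_0$, with pointwise limit $f$. For each $\tau\in\mathcal T$, the differences $f_n-f_{n'}$ pass $\tau$ when $n,n'$ are large. We act as Player I in two plays, both against the fixed strategy. Number the rounds $r=0,1,2,\dots$, the even ones belonging to the first play and the odd ones to the second. Start with $n_0=1$, $u_0=f_1$ and $\tau_0=(\nu_0,1)$. For $r\ge1$, choose $n_r>n_{r-1}$ so that $f_n-f_{n_r}$ passes $\tau'_{r-1}$ for all $n\ge n_r$, and announce
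\[
u_r=f_{n_r}-f_{n_{r-1}}-v_{r-1},\qquad \tau_r=\tau'_{r-1}.
\]
All tests stay in $\mathcal T$. Rounds $0$ and $1$ are opening moves. For $r\ge2$, both $f_{n_r}-f_{n_{r-1}}$ and $v_{r-1}$ pass $\tau'_{r-2}=\tau_{r-1}$. By convexity $u_r/2$ passes it too, so the move is legal.

Both plays produce a sum in $E$. Moreover $\sum_{i\le r}(u_i+v_i)=f_{n_r}+v_r$, which tends to $f$ because $Q_{\nu_0}(v_r)\to0$. So $f\in E+E=E$.
\end{proof}

\subsection{Characterization of the implied linear properties}

To recognize limits of $Q_m$-Cauchy sequences we use the following lemma.

\begin{lemma}
\label{lem:orlicz}
Let $(\Omega,\mathcal A,m)$ be a countably generated probability space and $V\subset L^\infty(m)$ a vector space over $\mathbb Q$. There are $a_1,a_2,\ldots\in L^1(m)$, with $\int a_iv\dd m=0$ for all $v\in V$, that have the following property. If $\int\varphi(g)\dd m<\infty$, then every $a_ig$ is integrable. If moreover $\int a_ig\dd m=0$ for all $i$, then
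\[
\inf_{v\in V}\int\varphi(v-g/2)\dd m=0.
\]
\end{lemma}

\begin{proof}
Let $\varphi^*$ be the convex conjugate of $\varphi$. Let $N$ be the set of $a\in L^1(m)$ that annihilate $V$ and satisfy $\int\varphi^*(a)\dd m<\infty$. Choose $a_i\in N$ so that the pairs $(a_i,\varphi^*(a_i))$ are dense in $\{(a,\varphi^*(a)):a\in N\}\subset L^1\times L^1$. We have $|ag|\le\varphi^*(a)+\varphi(g)$. So $ag$ is integrable, and by Vitali's convergence theorem a function $g$ annihilated by all $a_i$ is annihilated by $N$.

Let $H$ be the space of $h$ with $\int\varphi(ch)\dd m<\infty$ for all $c$, with the Luxemburg norm. Its continuous linear functionals are the multiples of $h\mapsto\int ah\dd m$ with $\int\varphi^*(a)\dd m<\infty$ \cite[Chapter 2]{es}. The convex function
\[
I(h)=\int\varphi(h-g/2)\dd m\le\tfrac12\int\varphi(2h)\dd m+\tfrac12\int\varphi(g)\dd m
\]
is finite on $H$ and bounded near $0$, hence continuous.

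Suppose $I\ge\delta>0$ on $V$, and therefore on its real span. Put $g_R=g1_{|g|\le R}$. For a small $\eta>0$ and all large $R$, the open convex set $U=\{I<\delta\}$ contains $g_R/2-\eta s$ for every measurable $s$ with $|s|\le1$. Indeed, $2I(g_R/2-\eta s)\le\int\varphi(g-g_R)\dd m+\varphi(2\eta)$. The Hahn--Banach theorem gives a non-zero $a\in N$ with $\int ah\dd m>0$ on $U$. Taking $s=\operatorname{sign}a$ and letting $R\to\infty$, we get $\int ag\dd m\ge2\eta\int|a|\dd m>0$, a contradiction.
\end{proof}

\begin{theorem}
\label{th:main}
Let $\varphi$ be superlinear and let $E$ be a linear property. The following are equivalent.
\begin{itemize}
\item[(i)] Every admissible field has its paths in $E$ almost surely.
\item[(ii)] $E$ contains a Banach space $G$, whose closed unit ball is compact in $\R^D$, such that $\sup_Z\EE\|Z\|_G<\infty$. Here $Z$ ranges over admissible fields, and $\|\cdot\|_G=\infty$ outside $G$.
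\item[(iii)] There are probabilities $\nu_1,\nu_2,\dots$ on $L$ such that, for every $f\in\R^D$,
\[
\liminf_{n\to\infty}\ \sum_{\ell\in L}\nu_n(\ell)\,\varphi(\ell(f))<\infty\quad\Longrightarrow\quad f\in E.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(i) is Fatou's lemma.

\medskip\noindent
(ii)$\Rightarrow$(iii). Rescale the norm so that the supremum is at most $1$. Being lower semicontinuous on $\R^D$, it is the increasing limit of bounded continuous functions $g_n\ge0$. Lemma~\ref{lem:minimax} gives $g_n\le2+2Q_{\nu_n}$, so $\|f\|_G\le2+2\liminf_nQ_{\nu_n}(f)$.

\medskip\noindent
(i)$\Rightarrow$(ii). We first choose $B_0$, by a conditioning argument that goes back at least to \cite{tal}. Let $Z$ be admissible and let finite $\sigma$-fields $\mathcal F_n$ increase to $\sigma(Z)$. The fields $\EE[Z\mid\mathcal F_n]$ are admissible by Jensen's inequality, and they converge to $Z$ almost surely. So there is a countable family $\mathcal D$ of finitely supported admissible laws that is weakly dense among all admissible laws. An atom $b$ of mass $\theta$ of such a law satisfies $\varphi(\ell(b))\le1/\theta$ for all $\ell$, hence lies in $B$. Let $B_0$ be the rational span of these atoms.

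Let $m$ be given by Proposition~\ref{prop:game}. Apply Lemma~\ref{lem:orlicz} on $\beta L$ to $V=\{\hat b:b\in B_0\}$, with the $\sigma$-field generated by $V$ and the points of $L$. Choose a probability density $w$ with respect to $m$, proportional to $1+\sum_i2^{-i}|a_i|/(1+\|a_i\|_1)$. Let $m'$ be the mean $w\cdot m$, and define
\[
\mathcal E(f)=\inf\Big\{\liminf_nQ_{m'}(b_n):\ b_n\in B_0,\ b_n\to f\text{ pointwise}\Big\},
\]
with $\inf\emptyset=\infty$. This function is lower semicontinuous, even and midpoint convex, hence convex. It vanishes at $0$ and is at most $Q_{m'}$ on $B_0$.

For $\mu\in\mathcal D$, linearity of $m'$ gives $\int\mathcal E\dd\mu\le\int Q_{m'}\dd\mu\le1$. By lower semicontinuity and density,
\begin{equation}
\label{eq:E}
\EE\,\mathcal E(Z)\le1\qquad\text{for every admissible }Z.
\end{equation}

Next let $\mathcal E(f)<\infty$, and take $b_n\to f$ in $B_0$ with $Q_{m'}(b_n)$ bounded. Since $\varphi$ is superlinear, $(\hat b_n)$ is uniformly integrable for $m'$. A subsequence therefore converges weakly in $L^1(m')$ to some $g$. Convexity and Fatou's lemma give $\int\varphi(g)\dd m'<\infty$, and so $\int\varphi(g)\dd m<\infty$. As $a_i/w$ is bounded,
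\[
\int a_ig\dd m=\lim_n\int a_i\hat b_n\dd m=0.
\]
Since points of $L$ have positive mass, $g(\ell)=\ell(f)$ for $\ell\in L$. Lemma~\ref{lem:orlicz} now gives $f_n\in B_0$ with $\int\varphi(\hat f_n-g/2)\dd m\to0$. The sequence $(f_n/2)$ is $Q_m$-Cauchy by convexity, and it converges pointwise to $f/4$. Hence $f\in E$.

Thus $K=\{\mathcal E\le1\}$ is a closed symmetric convex subset of $E$. It is compact because $m'(\{\ell\})\varphi(\ell(f))\le\mathcal E(f)$ for all $\ell$. Its linear span $G$ is a Banach space with unit ball $K$. Convexity gives $\|f\|_G\le1+\mathcal E(f)$, and \eqref{eq:E} concludes the proof.
\end{proof}

\subsection{The case of first moments}

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) did not use superlinearity. The converse implications need it.

\begin{proposition}
\label{prop:first}
If $\varphi$ is not superlinear, there are $D$, $L$ and a linear property satisfying (i) but not (iii).
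\end{proposition}

\begin{proof}
Here $\varphi(t)\le C|t|$ for some $C$. We let $\N=\{0,1,\dots\}$.

\medskip\noindent
\textit{The bounds.} Let $S$ be the set of non-empty finite sequences in $\N$. Let $\lambda$ be the uniform product measure on $\Omega=\{-1,1\}^S$, and $\mathcal O$ the countable family of non-empty clopen subsets of $\Omega$. Take $D=\N\times\mathcal O$, so that $f\in\R^D$ is a sequence $(\sigma_n)_{n\ge0}$ of set functions. For $s\in\N^j$ and $y\in\{-1,1\}^j$, with $s|i$ denoting the first $i$ terms, put
\begin{gather*}
O(s,y)=\{\omega:\ \omega_{s|i}=y_i\text{ for }1\le i\le j\},\\
h_{s,y}(\sigma)=2\sigma(O(s,y))-\sigma\big(O(s|(j-1),y|(j-1))\big).
\end{gather*}
Let $L$ consist of the forms $\sigma_n(O)/\lambda(O)$, together with the exact constraints that each $\sigma_n$ is finitely additive and that
\begin{equation}
\label{eq:tie}
h_{s,y}(\sigma_n)=s_n\,h_{s,y}(\sigma_0)\qquad(1\le n<j).
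\end{equation}

\medskip\noindent
\textit{The property.} Identify the positive integers $n$ with pairs $(k,i)$ of positive integers, and write $\Lim x=\liminf_k\liminf_ix_{(k,i)}$. Let $E'$ be the linear space of $f$ such that
\[
\lim_jh_{x|j,y|j}(\sigma_0)=0
\]
for all infinite sign sequences $y$ and all sequences $x=(x_n)_{n\ge1}$ in $\N$ with $\Lim x=\infty$. Its complement is analytic.

Let $A_0$ be the Borel set of $f$ that satisfy the exact constraints, and whose total variations $\|\sigma_n\|$ are finite with $\Lim\|\sigma_n\|<\infty$. For an admissible field, $\EE\|\sigma_n\|$ is bounded in $n$ by \eqref{eq:young} and monotone convergence. So $A_0$ has probability one, by two applications of Fatou's lemma. For $f\in A_0$, the limit $\lim_jh_{x|j,y|j}(\sigma_n)$ exists and has modulus at most $\|\sigma_n\|$. By \eqref{eq:tie} it is $x_n$ times the corresponding limit for $\sigma_0$. Hence $A_0\subset E'$.

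The span of a Borel set is analytic. Lusin's separation theorem \cite[Theorem 14.7]{kec} thus gives Borel sets $A_r$ with $\operatorname{span}A_r\subset A_{r+1}\subset E'$. Their union $E$ is a linear property satisfying (i).

\medskip\noindent
\textit{Failure of (iii).} Let $(\nu_q)$ be probabilities on $L$, and let $w^q_n$ be the mass that $\nu_q$ gives to the forms $\sigma_n(O)/\lambda(O)$. We construct $x$ with
\begin{equation}
\label{eq:x}
\Lim x=\infty,\qquad\liminf_q\sum_{n\ge1}w^q_nx_n<\infty.
\end{equation}
Put $W^q_k=\sum_iw^q_{(k,i)}$, and pass to a subsequence along which $W^q_k\to W_k$ for each $k$. Choose positive integers $c_k\to\infty$ with $\sum_kc_k(W_k+\sum_q2^{-q}W_k^q)<\infty$. For each $r$, take $q_r\ge r$ with $\sum_{k\le r}c_kW^{q_r}_k\le1+\sum_kc_kW_k$. Then take a finite set $J_r$ of pairs with $k>r$, such that the sum of $c_kw^{q_r}_{(k,i)}$ over the remaining pairs with $k>r$ is at most $1$. Set $x_{(k,i)}=0$ on $\bigcup_rJ_r$ and $x_{(k,i)}=c_k$ elsewhere. For each $k$ only finitely many entries vanish, so \eqref{eq:x} holds.

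For a sign sequence $y$, let $\lambda_y$ be the product measure that fixes $\omega_{x|i}=y_i$ for all $i$ and leaves the other coordinates uniform. Let $\lambda_{y,n}$ fix these coordinates for $i\le n$ only. Define $f_y$ by
\[
\sigma_0=\lambda_y,\qquad\sigma_n=x_n(\lambda_y-\lambda_{y,n})\quad(n\ge1).
\]
The form $h_{s,y'}$ vanishes on any product measure for which $\omega_s$ is uniform. If $s$ has length $j>n$, it therefore vanishes on $\lambda_{y,n}$, and also on $\lambda_y$ unless $s=x|j$. So $f_y$ satisfies \eqref{eq:tie}.

When $y$ is uniformly distributed, $\lambda_y$ and $\lambda_{y,n}$ have expectation $\lambda$. Hence $\EE Q_{\nu_q}(f_y)\le C(1+2\sum_{n\ge1}w^q_nx_n)$. By \eqref{eq:x} and Fatou's lemma, $\liminf_qQ_{\nu_q}(f_y)<\infty$ for some $y$. But $h_{x|j,y|j}(\lambda_y)=1$ for all $j$, so $f_y\notin E$.
\end{proof}

\section{Bounds on increments. When one energy suffices}
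\label{sec:incr}

Let $(M,\rho)$ be a compact metric space, $D\subset M$ a countable dense set, and $x_0\in D$. We now take
\[
L=\{\delta_{x_0}\}\cup\{(\delta_x-\delta_y)/\rho(x,y):\ x,y\in D,\ x\ne y\},
\]
which expresses the classical condition
\begin{equation}
\label{eq:incr}
\EE\,\varphi\Big(\frac{Z_x-Z_y}{\rho(x,y)}\Big)\le1\qquad(x\neq y).
\end{equation}
The energies are then discrete Garsia--Rodemich--Rumsey functionals. The space $B$ consists of the Lipschitz functions, which we regard as defined on $M$, with norm $\|b\|=\sup_{\ell\in L}|\ell(b)|$.

\begin{remark}
\label{rem:cont}
The form $\delta_{x_0}$ has no effect on the implied linear properties. If $Z$ satisfies \eqref{eq:incr}, then for each $R$ a small multiple of $1_{|Z_{x_0}|\le R}Z$ is admissible. Also, the restrictions to $D$ of the elements of a Borel set $E\subset C(M)$ form a Borel subset of $\R^D$ \cite[Theorem 15.1]{kec}. This subset is implied if and only if every field on $M$ satisfying \eqref{eq:incr} has a modification with paths in $E$.
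\end{remark}

The space $M$ is \textit{purely $1$-unrectifiable} if it contains no bi-Lipschitz image of a compact subset of $\R$ of positive Lebesgue measure. Let $\operatorname{lip}(M)$ be the space of Lipschitz functions $b$ such that $|b(s)-b(t)|/\rho(s,t)\to0$ uniformly as $\rho(s,t)\to0$. We use a theorem of Aliaga, Gartland, Petitjean and Proch\'azka \cite{agpp}: a compact $M$ is purely $1$-unrectifiable if and only if there is $C$ such that, for all $s,t\in M$, some $C$-Lipschitz $b\in\operatorname{lip}(M)$ satisfies $|b(s)-b(t)|=\rho(s,t)$.

\begin{example}
\label{ex:snow}
This holds whenever $\rho=\rho_0^\alpha$ for a metric $\rho_0$ and $0<\alpha<1$. Take $b=r^{\alpha-1}\min(\rho_0(s,\cdot),r)$ with $r=\rho_0(s,t)$.
\end{example}

\begin{theorem}
\label{th:metric}
For every Young function $\varphi$, the following are equivalent.
\begin{itemize}
\item[(a)] Every linear property implied by \eqref{eq:incr} contains $\{Q_\nu<\infty\}$ for some probability $\nu$ on $L$.
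\item[(b)] $M$ is purely $1$-unrectifiable.
\end{itemize}
\end{theorem}

\begin{proof}
Fix Borel maps $\pi_j:M\to D$, $j\in\mathbb Z$, with $\rho(s,\pi_js)\le2^{-j}$.

\medskip\noindent
(b)$\Rightarrow$(a). Let $E$ be an implied linear property, and let $\Omega=\{(s,t)\in M^2:s\ne t\}$. Difference quotients of elements of $\operatorname{lip}(M)$ belong to $C_0(\Omega)$, so $\operatorname{lip}(M)$ is separable. Let $B_0$ be a countable dense rational subspace of it, and let $m$ be given by Proposition~\ref{prop:game}.

\smallskip
\textit{Step 1: replacing the mean by a probability on $L$.} By the Riesz representation theorem there is a measure $\mu$ on $\Omega$, of mass at most $1$, such that
\[
Q_m(b)\le\varphi(b(x_0))+\int_\Omega\varphi\Big(\frac{b(s)-b(t)}{\rho(s,t)}\Big)\dd\mu(s,t)\qquad(b\in B_0).
\]
Given $(s,t)$, let $J$ be the least integer with $2^{-J}\le\rho(s,t)$. The chain $\dots,\pi_{J+1}s,\pi_Js,\pi_Jt,\pi_{J+1}t,\dots$ has total length at most $9\rho(s,t)$. Hence
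\[
\frac{b(s)-b(t)}{9\rho(s,t)}=\sum_{\ell\in L}\theta_\ell(s,t)\,\ell(b),
\]
with Borel weights $\theta_\ell\ge0$, independent of $b$, whose sum is at most $1$. Apply Jensen's inequality and integrate. This gives a probability $\nu_1$, charging every point of $L$, with $Q_m(b/9)\le3Q_{\nu_1}(b)$ on $B_0$. So $E$ contains the limits of all $Q_{\nu_1}$-Cauchy sequences of $B_0$.

\smallskip
\textit{Step 2: the obstructions to approximation vanish on $B$.} Apply Lemma~\ref{lem:orlicz} on $(L,\nu_1)$ to $V=\{\hat b:b\in B_0\}$. The functionals
\[
\psi_i(f)=\sum_{\ell\in L}a_i(\ell)\nu_1(\ell)\,\ell(f)
\]
vanish on $B_0$, hence on $\operatorname{lip}(M)$. Let $b\in B$, and let $F\subset D$ be finite and contain $x_0$. By (b), for $x,y\in F$ there is a $C\|b\|$-Lipschitz function $b_{xy}\in\operatorname{lip}(M)$ that agrees with $b$ at $x$ and $y$. Then $\max_x\min_yb_{xy}$ belongs to $\operatorname{lip}(M)$, is $C\|b\|$-Lipschitz, and agrees with $b$ on $F$. Letting $F$ increase to $D$, dominated convergence gives $\psi_i(b)=0$.

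\smallskip
\textit{Step 3: including the obstructions in the energy.} For each $i$, choose finite sets $L_{i,r}$ increasing to $L$ with $\sum_{\ell\notin L_{i,r}}|a_i(\ell)|\nu_1(\ell)\le4^{-r}$. Let $\psi_{i,r}$ be the partial sum of $\psi_i$ over $L_{i,r}$. It is a form, and Step 2 gives $|\psi_{i,r}(b)|\le4^{-r}\|b\|$ on $B$.

Let $F$ be a finite set containing $x_0$ and the support of this form. Every function on $F$ extends to $M$ with the same Lipschitz constant. By the bipolar theorem in $\R^F$, the form $4^r\psi_{i,r}$ is therefore a convex combination of elements of $\pm L$. Thus there is a probability $\nu_{i,r}$ on $L$ with
\[
\varphi(4^r\psi_{i,r}(f))\le Q_{\nu_{i,r}}(f)\qquad(f\in\R^D).
\]
Put $\nu=\frac12\nu_1+\frac12\sum_{i,r\ge1}2^{-i-r}\nu_{i,r}$, and let $Q_\nu(f)<\infty$. By \eqref{eq:young},
\[
4^r|\psi_{i,r}(f)|\le1+2^{i+r+1}Q_\nu(f)/\varphi(1).
\]
Letting $r\to\infty$ gives $\psi_i(f)=0$ for every $i$. Lemma~\ref{lem:orlicz}, with $g=\hat f$, provides $f_n\in B_0$ such that $Q_{\nu_1}(f_n-f/2)\to0$. Then $(f_n/2)$ is $Q_{\nu_1}$-Cauchy with limit $f/4$, and $f\in E$ by Step 1.

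\medskip\noindent
(a)$\Rightarrow$(b). Suppose that $\gamma:K\to M$ is a bi-Lipschitz embedding, where $K\subset\R$ is compact with measure $|K|>0$. Let $K_0\subset K$ be countable and dense. Let $E$ be the set of $f$ such that $f^*(t)=\lim_{j\to\infty}f(\pi_j\gamma(t))$ exists for all $t\in K_0$, and $f^*$ has bounded variation on $K_0$. This is a linear property. For admissible $Z$, \eqref{eq:young} shows that the limits exist almost surely and that $\EE|Z^*(t)-Z^*(t')|\le C|t-t'|$. By monotone convergence the variation has finite expectation, so $E$ is implied.

Let $\nu$ be any probability on $L$. For $\varepsilon>0$, extend $\gamma(t)\mapsto\operatorname{dist}(t,\varepsilon\mathbb Z)$ to a function $b_\varepsilon:M\to[0,\varepsilon]$, with Lipschitz constant bounded independently of $\varepsilon$. The variation of $b_\varepsilon^*$ lies between $|K|$ and $\operatorname{diam}K$. By dominated convergence, $Q_\nu(Rb_\varepsilon)\to0$ as $\varepsilon\to0$, for each $R$.

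Choose $R_j$ with $R_j|K|/2\ge j+\operatorname{diam}K\sum_{i<j}R_i$. Then choose $\varepsilon_j$ and finite sets $F_j\subset K_0$ successively, so that $b^*_{\varepsilon_j}$ has variation at least $|K|/2$ on $F_j$ and
\[
Q_\nu(2^jR_jb_{\varepsilon_j})\le1,\qquad R_j\varepsilon_j\Big(1+\sum_{i<j}\#F_i\Big)\le2^{-j}.
\]
The function $f=\sum_{j\ge1}R_jb_{\varepsilon_j}$ is continuous, and $Q_\nu(f)\le1$ by convexity. The variation of $f^*$ on $F_j$ is at least $j-1$. So $f\notin E$, and (a) fails.
\end{proof}

In particular, the lower limit in Theorem~\ref{th:main} cannot be removed, even for the variogram bound $\EE(Z_s-Z_t)^2\le(s-t)^2$ on $[0,1]$.

\section{Applications to regularity, prediction and invariances}
\label{sec:appl}

\subsection{The consequences of Kolmogorov's criterion}

Let $\mathbb T^d=\R^d/\mathbb Z^d$, with the distance induced by the maximum norm. For $0<\alpha<1$ and $p>d/\alpha$, consider Kolmogorov's condition
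\begin{equation}
\label{eq:kolm}
\EE|Z_x-Z_y|^p\le|x-y|^{\alpha p}\qquad(x,y\in\mathbb T^d).
\end{equation}
Theorem~\ref{th:metric} and Example~\ref{ex:snow} describe all its linear consequences. The translation-invariant ones reduce to embeddings of weighted Besov spaces. For $j\ge1$, let $\omega_j(f)^p$ be the average of $\|f(\cdot+h)-f\|_{L^p}^p$ over $|h|\le2^{-j}$.

\begin{corollary}
Let $E$ be a translation-invariant Borel linear subspace of $C(\mathbb T^d)$. Every field satisfying \eqref{eq:kolm} has a modification with paths in $E$ if and only if there are $c_j\ge0$ with $\sum_jc_j<\infty$ such that
\[
\Big\{f\in C(\mathbb T^d):\ \sum_{j\ge1}c_j2^{j\alpha p}\omega_j(f)^p<\infty\Big\}\subset E.
\]
\end{corollary}

\begin{proof}
The series has finite expectation for the continuous modification of $Z$, which proves sufficiency.

Conversely, take $\nu$ from Theorem~\ref{th:metric} and Remark~\ref{rem:cont}. Let $c_j$ be the $\nu$-mass of the pairs with $2^{-j-1}<|x-y|\le2^{-j}$. If $|h|\le2^{-j}$, write $h=u+(h-u)$ and average over $|u-h/2|\le2^{-j-1}$. This gives $\|f(\cdot+h)-f\|_{L^p}^p\le2^{p+d}\omega_j(f)^p$. Therefore
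\[
\int_{\mathbb T^d}Q_\nu(f(\cdot+z))\dd z\le\|f\|_{L^p}^p+C\sum_jc_j2^{j\alpha p}\omega_j(f)^p.
\]
If the right-hand side is finite, some translate of $f$ lies in $E$, and so does $f$.
\end{proof}

\begin{example}[Kriging with a misspecified kernel]
Let $P_n(f)$ be the kriging predictor built from $n$ values of $f$ with any continuous kernel. The continuous functions $f$ with $P_n(f)\to f$ almost everywhere form a Borel linear space. So $P_n$ is consistent in this sense, almost surely, for every continuous field satisfying \eqref{eq:kolm}, if and only if it is consistent for every continuous function in one class $\{Q_\nu<\infty\}$. The same holds with a prescribed rate of convergence.
\end{example}

\subsection{Invariance under measurable operators}

Let $\mathcal L(Z)$ denote the closed span of the variables $Z_x$ in $L^2(\mathbb P)$. To go beyond composition operators, \cite{grd} considers Gaussian fields with $T(Z)_x\in\mathcal L(Z)$, and asks when the operator induced on the kernel is $T$ itself. Both points are automatic, for any distribution, as soon as moment bounds guarantee that $T(Z)$ is defined.

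\begin{proposition}
\label{prop:op}
Let $\varphi(t)=|t|^p$ with $p\ge2$. Let $E$ be a linear property implied by \eqref{eq:adm}, and let $T:E\to\R^D$ be linear and Borel. If $Z$ is centred and admissible, with covariance kernel $k$, then for all $x,y\in D$,
\[
k(\cdot,y)\in E,\qquad T(Z)_x\in\mathcal L(Z),\qquad\operatorname{cov}(T(Z)_x,Z_y)=T(k(\cdot,y))(x).
\]
Consequently, $T(Z)=Z$ almost surely if and only if $T(k(\cdot,y))=k(\cdot,y)$ for every $y$.
\end{proposition}

\begin{proof}
Let $Z^n=\EE[Z\mid\mathcal F_n]$ as in the proof of Theorem~\ref{th:main}. Apply Proposition~\ref{prop:game} to the rational span $B_0$ of the values of the $Z^n$. Let $X$ be the closure of $\{\hat b:b\in B_0\}$ in $L^p(m)$, a separable Banach space. The map $\hat b\mapsto b$ extends to a continuous linear map $\iota:X\to\R^D$, whose range lies in $E$. Fix $x$. The linear functional $t(g)=T(\iota g)(x)$ is Borel on $X$, hence continuous \cite[Theorem 9.10]{kec}.

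The martingale $(\hat Z^n)$ is bounded in $L^p(\mathbb P\otimes m)$. So it converges in $L^p(\mathbb P;X)$ to some $W$, and $\iota(W)=Z$. Thus $t(\hat Z^n)\to T(Z)_x$ in $L^p(\mathbb P)$.

Let $\eta\in L^2(\sigma(Z))$, and put $\eta_n=\EE[\eta\mid\mathcal F_n]$, $b=\EE[\eta Z]$ and $b_n=\EE[\eta Z^n]=\EE[\eta_nZ]$. Then $\sup_\ell|\ell(b_n-b)|\le\|\eta_n-\eta\|_2\to0$. Hence $\hat b_n\to\hat b$ in $X$, and $b=\iota(\hat b)\in E$. It follows that
\[
\EE[\eta\,T(Z)_x]=\lim_n\EE[\eta\,t(\hat Z^n)]=\lim_nt(\hat b_n)=T(b)(x).
\]
If $\eta$ is orthogonal to $\mathcal L(Z)$ then $b=0$, which shows that $T(Z)_x\in\mathcal L(Z)$. The choice $\eta=Z_y$ gives the covariance formula. Finally, $T(Z)_x-Z_x\in\mathcal L(Z)$ vanishes if and only if it is orthogonal to every $Z_y$.
\end{proof}

\begin{example}
First moments are again insufficient. On the dyadic points of $[0,1]$, the bound $\EE|Z_s-Z_t|\le2|s-t|$ implies bounded variation. So it guarantees that the operator $T$ which removes jumps is defined. The compensated Poisson process satisfies this bound, and its kernel $\min(s,t)$ is invariant under $T$ in each argument. Its paths are not invariant.
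\end{example}

\section{Concluding remarks and perspectives}
\label{sec:concl}

Under superlinear moment bounds, every almost sure linear statement about paths comes from a deterministic statement about functions with controlled energies, and it holds with a uniform estimate in a Banach norm. For increment bounds, the rectifiability of the index space decides whether one energy is enough.

\medskip

The proofs rely on determinacy and on the Hahn--Banach theorem, and they do not construct the energies. In particular they give no geometric criterion, in terms of $(M,\rho)$ and $\varphi$, for a given property to be implied.

\medskip

One natural case is also left open. The counterexample of Proposition~\ref{prop:first} uses forms that are not increments. We do not know whether Theorem~\ref{th:main} holds for the bound $\EE|Z_s-Z_t|\le|s-t|$ on an interval, to which neither of our two theorems gives a positive answer.

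\end{document}
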